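# Ergodicity Is Restored Exponentially Faster than by Direct Jumps in the Spherical $p$-Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean-field glass the probability of jumping to an independent equilibrium configuration in a finite time is exponentially small. With two metastable states, its inverse would be the ergodic time. Rizzo argued, from a numerical solution of replica-symmetric path-integral equations, that this relation fails when the states are exponentially many. We prove that it fails for Langevin dynamics of the pure spherical $p$-spin model, for every $p\ge3$ and every temperature strictly between the static and dynamical transitions. With high probability, the total-variation mixing time from an equilibrium configuration is shorter than the inverse jump probability by a factor at least $e^{cN}$. The constant $c>0$ does not depend on the fixed duration allowed for the jump. In the same range of temperatures, we show that the mean energy of a transition path can exceed the threshold by a given amount only for a bounded time. This rules out the asymptotic energy profile extrapolated from the numerical solution.

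## I. Introduction

The slow dynamics of glasses is commonly attributed to rare transitions between exponentially many metastable states. In mean-field models these states dominate the equilibrium measure between a static temperature $T_s$ and a dynamical temperature $T_d$. Their number and their free energies are well understood [1]. Much less is known about the time needed to explore them.

Dynamical field theory takes the limit of large size $N$ first. It therefore gives access to exponentially small probabilities at finite times, and not to exponentially long times. In a ferromagnet the two are inverse to each other, because a single saddle separates two states. Whether this survives in a complex landscape decides what an instanton calculation says about relaxation.

Escape from one state through special saddles was studied in [2,3]. Rizzo [4] derived equations for the transition rate between two independent equilibrium configurations of the spherical $p$-spin model. He concluded that ergodicity is restored faster than this rate suggests, by way of states of higher energy. The conclusion rests on a replica-symmetric ansatz, on the sign of a derivative evaluated numerically at one temperature for $p=3$, and on a heuristic passage from rates to times. His paths also rise well above the threshold energy, a feature found again and left unexplained in [5]. The relation between finite-time paths and spontaneous transitions was recently worked out for quadratic landscapes in [6], where the rugged case is left open.

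Rigorous work has established exponentially small spectral gaps [7,8]. For large $p$ it has also shown that equilibrium dynamics is trapped for an exponential time in most of the interval $(T_s,T_d)$ [9]. We know of no earlier rigorous comparison between the transition rate and the ergodic time of this model. This paper gives one on the whole interval.

### A. Main Results

The results are: i) an exponential separation between the ergodic time and the inverse transition rate, and ii) a bound on the time that transition paths spend above the threshold. We state them in the rest of this section. Section II proves them from three properties of the landscape, which are established in the appendices. Section III discusses what remains open.

#### 1. The Two Time Scales

Let $S$ be the unit sphere of $\mathbb R^N$, with uniform probability $dx$. Fix $p\ge3$ and put $\xi(r)=r^p$. Let $\gamma$ be the centered Gaussian law on symmetric $p$-tensors with covariance $N^{-1}\mathrm{Id}$ for the Hilbert–Schmidt product. For $J\sim\gamma$ the Hamiltonian is $-Nh$, where
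$$h(x)=\langle J,x^{\otimes p}\rangle,\qquad \mathbb E\,h(x)h(y)=\xi(x\cdot y)/N .$$
The inverse temperatures of [4] are $\sqrt2$ times ours, and its energy density is $-h/\sqrt2$. The Gibbs measures are
$$\mu_\lambda(dx)=Z_\lambda^{-1}e^{N\lambda h(x)-N\lambda^2/2}dx ,$$
so that $\mathbb EZ_\lambda=1$.

The statics is encoded in the potential
$$V_\lambda(r)=-\tfrac12\left[r+\ln(1-r)+\lambda^2r^p\right].$$
Let $\beta_d^2=(p-1)^{p-1}/[p(p-2)^{p-2}]$. For $\lambda>\beta_d$ the potential has a local minimum at the larger root $q_\lambda$ of
$$\lambda^2p\,q^{p-2}(1-q)=1,\qquad (p-1)(1-q_\lambda)<1. \tag{1}$$
The configurational entropy $\Sigma_\lambda=V_\lambda(q_\lambda)$ satisfies
$$d\Sigma_\lambda/d\lambda=-\lambda q_\lambda^p \tag{2}$$
and vanishes at $\beta_s$. Throughout the paper $\beta\in(\beta_d,\beta_s)$ is fixed, and $\mu,q,\Sigma$ without a subscript refer to $\beta$.

Langevin dynamics has generator $N^{-1}\Delta_S+\beta\nabla_Sh\cdot\nabla_S$. Its transition kernel is $P_t(x,dy)=k_t(x,y)\mu(dy)$. The cost of a direct jump of duration $t$ is
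$$a_{N,t}=-\frac1N\,\mathbb E\iint\ln k_t(\sigma,\tau)\,\mu(d\sigma)\mu(d\tau).$$
Thus $e^{-Na_{N,t}}$ is the total probability of the jumps that have the typical rate. The quantity called $\mathcal A$ in [4] is $-\lim_t\lim_Na_{N,t}$. The ergodic time is
$$t_{\rm erg}(\alpha)=\inf\Big\{t:\int\|P_t(\sigma,\cdot)-\mu\|_{\rm TV}\,\mu(d\sigma)\le\alpha\Big\}.$$
This asks for complete equilibration from a typical configuration, which is more than escape from its state.

**Theorem 1.** *Let $p\ge3$ and $\beta_d<\beta<\beta_s$. There is $c=c(p,\beta)>0$ such that, for every fixed $t\ge1$ and $\alpha>0$, we have $\liminf_Na_{N,t}\ge2c$ and*
$$t_{\rm erg}(\alpha)\le e^{N(a_{N,t}-c)}$$
*with probability tending to one.*

The essential point is that $c$ is independent of $t$. If the limits defining $\mathcal A$ exist, it follows that $N^{-1}\ln t_{\rm erg}\le|\mathcal A|-c+o(1)$ in probability. The theorem does not require their existence.

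#### 2. Why Direct Jumps Are Not Optimal

Here is an outline of the proof. As in the method of canonical paths [10], an ensemble of paths bounds the ergodic time by the largest density, relative to $\mu$, of its one-time marginals. For transition paths this density is at most $e^{Na_{N,t}}$. Equality requires a point $z$ from which free relaxation reaches both endpoints $\sigma$ and $\tau$, like the saddle of a ferromagnet.

We show that relaxation cannot choose among many stable states, so such a point determines the states of both endpoints. We then make the state of $\tau$ shallower by an amount $\epsilon$. By (2), the number of bottlenecks grows by $e^{N\beta\epsilon q^p}$. The weight of each falls by $e^{-N\beta\epsilon(z\cdot\tau)^p}$. A fluctuation–dissipation argument gives $|z\cdot\tau|<q$, so the gain exceeds the loss. The faster route thus passes through states of slightly higher energy, as proposed in [4].

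#### 3. The Energy Along the Paths

For $\chi\in(0,1]$ put
$$\varrho(\chi)=1/\chi+\beta^2[\xi'(1)-\xi'(1-\chi)].$$
Let $\chi_{\rm th}$ be the smaller root of $\beta^2\chi^2\xi''(1-\chi)=1$, and define $e_{\rm th}$ by $1+p\beta e_{\rm th}=\varrho(\chi_{\rm th})$. Then $-e_{\rm th}$ is the threshold energy of [11].

**Theorem 2.** *Let $p\ge3$, $\beta_d<\beta<\beta_s$ and $\delta>0$. There is $L=L(p,\beta,\delta)$ such that, for every fixed $t$, the following holds with probability tending to one. For all $\sigma,\tau\in S$, the Langevin bridge $X$ from $\sigma$ to $\tau$ of duration $t$ satisfies*
$$\mathrm{Leb}\{s\in[0,t]:\ E\,h(X_s)<e_{\rm th}-\delta\}\le L ,$$
*where $E$ averages over the bridge.*

For $p=3$ at the temperature studied in [4], and in its units, the threshold is close to $-0.831$. The energy is extrapolated there to a continuous function of $s/t$ with maximum $-0.8106$. By Theorem 2, any limiting profile lies at or below the threshold almost everywhere. Hence either the replica-symmetric ansatz fails, or the durations reached numerically are not asymptotic. An excursion of bounded duration is not excluded.

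## II. Analysis of the Transition Paths

### A. Conventions and standard tools

Constants $C$ depend only on $p$ and $\beta$. "Bounded" and "Lipschitz" are meant uniformly in $N$. An event is *overwhelming* if its complement has probability exponentially small in $N$. Two sequences of laws are *equivalent* if, for every $\delta>0$, the event that their log-likelihood ratio lies in $[-\delta N,\delta N]$ is overwhelming under both. Equivalent laws have the same overwhelming events.

Put $\|J\|=\max_S|h|$. This norm controls all derivatives of $h$. The event $\|J\|\le K:=\sqrt p+1$ is overwhelming (see Appendix B). For a probability $\pi$ on $S$, let $\bar\pi$ be its mean and put
$$\mathcal D(\pi)=\frac1N\mathrm{KL}(\pi|\mu),\qquad \mathcal I(\pi)=\frac1{N^2}\int\Big|\nabla_S\ln\frac{d\pi}{d\mu}\Big|^2d\pi .$$
Then $\frac d{dt}\mathcal D(\pi P_t)=-\mathcal I(\pi P_t)$. The next two lemmas are proved in Appendix A.

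**Lemma 3.** *Let $\|J\|\le K$.*

*(a) For $t\ge1$, the function $N^{-1}\ln k_t$ is bounded by $C$ and is $C$-Lipschitz in each argument. For bounded $t\ge1$ it is also Lipschitz in $J$.*

*(b) For bounded $t$, $P_t$ preserves Lipschitz functions of $(J,x)$. Under $P_t(x,\cdot)$, a Lipschitz function is overwhelmingly within any fixed distance of its mean, uniformly in $x$.*

*(c) $\mathcal I(\pi P_1)\le C[\mathcal D(\pi)-\mathcal D(\pi P_1)]$.*

*(d) Reweight the law of a Langevin path of bounded duration by a density which, with high probability under the new law, is $e^{O(N)}$. For any fixed accuracy there is a time step, independent of $N$, for which both the increments of the path and the error of the Euler scheme are below that accuracy with high probability. Two free paths started at $x,x'$ with the same noise stay within $C|x-x'|+o(1)$ up to time one.*

Let $\lambda_1,\lambda_2\in[0,\beta_s)$. Under the *true law* of $(J,\sigma_1,\sigma_2)$, we draw $J\sim\gamma$ and then $\sigma_i\sim\mu_{\lambda_i}$ independently. Under the *planted law*, the $\sigma_i$ are independent and uniform, and $J=W+\sum_i\lambda_i\sigma_i^{\otimes p}$ with an independent $W\sim\gamma$. Taking $\lambda_2=0$ gives the case of one point.

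**Lemma 4.** *The true and planted laws are equivalent. Under either law, for $\lambda<\beta_s$ and $\delta>0$, the event $|\ln Z_\lambda|\le\delta N$ is overwhelming. Any function of $(J,\sigma_1,\sigma_2)$ that is Lipschitz on $\{\|J\|\le K\}$ is overwhelmingly within $\delta$ of a deterministic number.*

### B. Three properties of the landscape

A *protocol* receives an input $z$ and a random seed $\omega$. It evaluates $\nabla h$ at a bounded number of points and returns a vector. Each point, and the output, is a measurable function of $z$, $\omega$ and the earlier answers.

The first property says that an equilibrium configuration sits next to a deep critical point, and that knowing this point reveals at least $N\Sigma_\lambda$ units of information. Put
$$E_\lambda=\frac{1+(p-1)(1-q_\lambda)}{\sqrt{p(1-q_\lambda)}} .$$
By (1), $pE_\lambda>2\sqrt{\xi''(1)}$.

**Proposition 5.** *Let $\lambda$ range over a compact subset of $(\beta_d,\beta_s)$, and let $\sigma\sim\mu_\lambda$. There is $\theta>0$ such that the following hold for every $\delta>0$.*

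*(a) Some protocol, given $\sigma$ or any input within a small fixed distance of it, overwhelmingly returns a unit vector $m$ with*
$$|\nabla h(m)-pE_\lambda m|\le\delta,\qquad |m\cdot\sigma-\sqrt{q_\lambda}|\le\delta .$$

*(b) There is a set $\mathcal G_\lambda(J)$, overwhelmingly containing $\sigma$, such that for all $|v|\le1$*
$$\mu_\lambda\big(\mathcal G_\lambda\cap\{x:x\cdot v\ge\sqrt{q_\lambda}-\theta\}\big)\le e^{-N(\Sigma_\lambda-\delta)} .$$

The second property says that a slightly biased protocol cannot choose among many deep critical points. Huang and Sellke [12] proved that Langevin dynamics from a start independent of $J$ does not find stable optima, with a failure exponent that depends on the running time. We need a start that is strongly correlated with $J$, and a constant that does not depend on the running time.

**Proposition 6.** *Let $\theta>0$, and let $\nu$ range over a compact subset of $(2\sqrt{\xi''(1)},\infty)$. There is $c_0>0$ with the following property. Take any protocol, and let $\mathsf g$ be the law of its seed. Run it with $(J,z,\omega)$ drawn from a law such that:*

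1. *almost surely $\|J\|\le K$, and the output is a unit vector $m$ with $|\nabla h(m)-\nu m|\le c_0$;*
2. *$\mathrm{KL}(\mathrm{Law}(J,z)\,|\,\gamma\otimes dx)=O(N)$;*
3. *$E\,\mathrm{KL}(\mathrm{Law}(\omega|J,z)\,|\,\mathsf g)\le c_0N$.*

*Then for large $N$ there is a list of boundedly many vectors in the unit ball, depending only on $(J,z)$, such that $m$ is within $\theta/2$ of the list with probability at least $3/4$. The constant $c_0$ depends neither on the number of evaluations nor on the constant in condition 2.*

The third property concerns measures with small $\mathcal I$, called locally stationary in [13]. Call a sequence of tensors, with $N\to\infty$, *regular* if $\|J\|\le K$, $N^{-1}\ln Z_\beta\to0$ and, for every $n$,
$$\sup_{x_1,\dots,x_n\in S}\Big|\frac1N\mathrm{tr}\prod_{i=1}^n\nabla^2h(x_i)-\sum_{\mathcal P}\prod_{\{i,j\}\in\mathcal P}\xi''(x_i\cdot x_j)\Big|\to0 . \tag{3}$$
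The sum is over non-crossing pairings of $\{1,\dots,n\}$. Each of these conditions, at fixed accuracy, is overwhelming (see Appendix C). After discarding events of vanishing probability, we may therefore assume that the disorder is regular.

The function $\chi^2\xi''(1-\chi)$ is unimodal with mode $2/p$, and $\varrho(1-q)=\varrho(1)=1+p\beta^2$. Together with (1), this shows that $1-q<\chi_{\rm th}\le2/p$ and that $\chi_{\rm th}$ minimizes $\varrho$ on $(0,1]$. For $e\ge e_{\rm th}$, let $\chi=\chi(e)\le\chi_{\rm th}$ solve $\varrho(\chi)=1+p\beta e$, and put
$$\Psi(e)=\frac{\beta^2}2-\beta e-\frac12\ln\chi+\frac{\beta^2}2\big[1-\xi(1-\chi)-\chi\,\xi'(1-\chi)\big].$$
Then $\chi(e)$ is strictly decreasing and $\Psi'=\beta(p\chi/2-1)\le0$. At the equilibrium value $e=\beta$ we have $\chi=1-q$ and $\Psi=\Sigma$.

**Proposition 7.** *Along a regular sequence, let $\pi$ have a smooth positive density. Suppose that $\mathcal I(\pi)\to0$ and that $h\to e$ in $\pi$-probability. Then*
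$$e\ge e_{\rm th},\qquad\limsup|\bar\pi|^2\le1-\chi(e),\qquad\limsup\mathcal D(\pi)\le\Psi(e).$$

These are the Thouless–Anderson–Palmer relations in the form of inequalities. Their dynamical origin was discussed in [14].

**Corollary 8.** *(a) There is $c_1>0$ such that, along any regular sequence and for large $N$, no $\pi$ with a smooth positive density satisfies*
$$\mathcal I(\pi)\le c_1,\quad \mathrm{Var}_\pi h\le c_1,\quad|\bar\pi|\ge\sqrt q-c_1,\quad\mathcal D(\pi)\ge\tfrac32\Sigma .$$

*(b) For every $\delta>0$ there is a bounded $t_0=t_0(N)\ge1$ with the following property. Let $M(x)$ be the mean of $P_{t_0}(x,\cdot)$. For $\sigma\sim\mu$ and $\sigma_0\sim P_{t_0}(\sigma,\cdot)$, overwhelmingly*
$$N^{-1}\ln k_{t_0}(\sigma,\sigma_0)\le\Sigma+\delta,\quad|M(\sigma)|\le\sqrt q+\delta,\quad|M(\sigma)-M(\sigma_0)|\le\delta . \tag{4}$$

*Proof.* (a) Otherwise a diagonal sequence satisfies the hypotheses of Proposition 7, with $\liminf|\bar\pi|^2\ge q$. This forces $e\ge\beta$. Hence $\Psi(e)\le\Sigma<\frac32\Sigma$, a contradiction.

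(b) Condition on $\|J\|\le K$ and consider $t_0=2^j$, $j\ge1$. By Lemma 3(a,c), the sum over $j$ of $E\,\mathcal I(P_{t_0}(\sigma,\cdot))$ is at most $C$. By reversibility,
$$E|M(\sigma)-M(\sigma_0)|^2=2[\mathsf C_{\rm eq}(2t_0)-\mathsf C_{\rm eq}(3t_0)],$$
where the equilibrium correlation $\mathsf C_{\rm eq}$ is decreasing and takes values in $[0,1]$. These terms therefore also have a bounded sum. So both quantities are as small as we wish for some bounded $j$.

Also $h(\sigma_0)\to\beta$, by Lemma 4. Proposition 7 and Lemma 3(b) now give (4), with $\delta/2$ in place of $\delta$, with probability at least $1/2$. The three quantities in (4) concentrate overwhelmingly by Lemmas 3(a,b) and 4. ∎

### C. One path in two landscapes

Take $\theta$ from Proposition 5 for $\lambda$ in a neighborhood of $\beta$. Take $c_0$ from Proposition 6 for the corresponding values $\nu=pE_\lambda$. Let $\epsilon>0$ be small in terms of $p,\beta,c_0,c_1$ only, and set
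$$\lambda=\beta-\epsilon,\qquad\eta=\epsilon^{3/2},\qquad\delta=\epsilon^2,\qquad\kappa=\frac{(\epsilon+3\beta\eta)^2}{2\eta}=O(\sqrt\epsilon).$$
Take $t_0$ from Corollary 8(b). Fix $t\ge1$ and write $a=a_{N,t}$.

Let $\sigma,\tau$ be independent and uniform. Let $W,W''\sim\gamma$ be independent, and put $W'=\sqrt{1-\eta}\,W+\sqrt\eta\,W''$. Define
$$J=W+\beta\sigma^{\otimes p}+\beta\tau^{\otimes p},\qquad J'=W'+\beta\sigma^{\otimes p}+\lambda\tau^{\otimes p}.$$
Primed objects refer to $J'$. We build paths in $J$ and use them to bound the ergodic time of $J'$.

Given $(J,\sigma,\tau)$, and independently of $J'$, construct a path $X$ on $[0,t+2t_0]$ in the landscape $J$. Run the dynamics for a time $t_0$ from $\sigma$ and from $\tau$, reaching $\sigma_0$ and $\tau_0$. Join $\sigma_0$ to $\tau_0$ by a bridge of duration $t$. Concatenate the three pieces into a path from $\sigma$ to $\tau$.

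For $r\in[0,1]$, let $z_{s,r}$ be the result of running the dynamics of $J$ for a time $r$ from $X_s$. The same fresh noise is used for all $s$. The *chain* consists of the points $z_{0,r}$, $z_{s,1}$ and $z_{t+2t_0,r}$. It connects $\sigma$ to $\tau$. The points $z_{s,1}$ with $t_0\le s\le t_0+t$ are *inner*, and the others are *outer*.

Let $\mathbb Q$ be the law obtained by replacing the planted marginal of $(J',\sigma,\tau)$ with the true one, keeping the conditional law of everything else. Define $\mathbb Q_0$ in the same way from $(J,\sigma,\tau)$. The three laws are equivalent by Lemma 4. We work under $\mathbb Q$ and write $U\lesssim U'$ when $U\le U'+o(1)$ in probability. By Lemmas 3(a) and 4, together with the integrable bound on $\ln k_t$ in Appendix A,
$$N^{-1}\ln k_t(\sigma_0,\tau_0)=-a+o(1). \tag{5}$$

Let $\iota(z|J,\dots)$ be $N^{-1}$ times the logarithm of the conditional density of $z$ with respect to $\mu$, evaluated at the sample. Define $\iota(z|J',\dots)$ in the same way with respect to $\mu'$. We repeatedly use two consequences of Markov's inequality:

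- The normalized log-likelihood ratio of a marginal is $\lesssim$ that of the joint law.
- Conditioning on more variables does not decrease a normalized conditional log-density, up to $o(1)$.

In particular, equivalent laws give the same values of $\iota$ up to $o(1)$.

Fix a chain point $z$. Let $\mathsf K_z$ be the kernel
$$J\mapsto\beta z^{\otimes p}+\sqrt{1-\eta}\,(J-\beta z^{\otimes p})+\sqrt\eta\,W'' .$$
It is reversible for the planted law of $(J,z)$ at inverse temperature $\beta$. Under $\mathbb Q_0$, the kernel that produces $J'$ differs from $\mathsf K_z$ by a shift of norm at most $\epsilon+3\beta\eta$. The normalized log-likelihood ratio of the two Gaussian kernels is therefore $\lesssim\kappa$. This is the purpose of the noise $W''$.

Under $\mathbb Q_0$ an outer point has law $\mu$ given $J$. Reweighting by $Z_\beta(J)$ and using $\mathsf K_z$ makes $(J',z)$ planted. Hence
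$$\iota(z|J')\lesssim\kappa\qquad\text{for outer points.} \tag{6}$$

For any chain point, define a reference law $\mathbb P$ as follows. Draw $J$ from $Z_\beta\,d\gamma$, let $X$ be a stationary Langevin path, generate $z$ from $X$ as before, and draw $J'$ from $\mathsf K_z$. Under $\mathbb Q_0$ the path has density $1/k_t(\sigma_0,\tau_0)$ relative to the stationary law. By (5), on the variables $(J,J',X,z)$,
$$N^{-1}\ln(d\mathbb Q/d\mathbb P)\lesssim a+\kappa . \tag{7}$$

### D. The bottleneck

The next lemma says that a point which carries almost the whole cost $a$ determines the states of both endpoints.

**Lemma 9.** *Let $z$ be a chain point. Let $\mathcal E$ be an event in $(J,J',X,z)$, of probability bounded below, on which $\iota(z|J')\ge a-c_0/2$. Then there are sets $\Omega_\beta,\Omega_\lambda$, depending only on $(J',z)$, such that*
$$\mu'_\beta(\Omega_\beta)\le e^{-N(\Sigma_\beta-\delta)},\qquad\mu'_\lambda(\Omega_\lambda)\le e^{-N(\Sigma_\lambda-\delta)},$$
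*and $\mathbb Q(\mathcal E,\ \sigma\in\Omega_\beta,\ \tau\in\Omega_\lambda)$ is bounded below.*

*Proof.* Write $z=z_{s,r}$. Under $\mathbb P$, reversibility lets us generate everything from $(J',z)$ and an independent seed $\omega$. First draw $J$ from $\mathsf K_z(J',\cdot)$. Then run the dynamics of $J$ from $z$ to obtain $X_s$. Then run it twice from $X_s$ to obtain $\sigma$ and $\tau$. The seed consists of a Gaussian tensor and three Brownian motions. Extend $\mathbb Q$ to the seed by keeping the density $d\mathbb Q/d\mathbb P$.

Given $z$ and $\omega$, an evaluation of $\nabla h'$ yields $\nabla h$ at the same point. Euler schemes for the three runs, followed by Proposition 5(a), therefore define two protocols for $J'$. By (7) and Lemma 3(d), with high $\mathbb Q$-probability they return the vectors of Proposition 5(a) for $\sigma$ and for $\tau$, with accuracy $\min(c_0,\theta/2)$.

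Remove from $\mathcal E$ the events of vanishing probability on which this conclusion, or (7), fails. Do the same to ensure $\|J'\|\le K$, $\ln Z'_\beta=o(N)$, $\sigma\in\mathcal G_\beta(J')$ and $\tau\in\mathcal G_\lambda(J')$. Put $\widehat{\mathbb Q}=\mathbb Q(\cdot|\mathcal E)$. Then
$$\mathrm{KL}(\widehat{\mathbb Q}|\mathbb P)\le N(a+\kappa)+o(N),$$
while for the marginals of $(J',z)$
$$\mathrm{KL}(\widehat{\mathbb Q}_{J',z}|\mathbb P_{J',z})\ge\widehat{\mathbb E}\ln\frac{d\mathbb Q_{J',z}}{d\mathbb P_{J',z}}\ge N(a-c_0/2)-o(N).$$
By the chain rule, the seed has conditional relative entropy at most $N(c_0/2+\kappa)+o(N)\le c_0N$. The first bound also gives condition 2 of Proposition 6.

Apply Proposition 6 to both protocols. For each endpoint, take the union over its list of the sets in Proposition 5(b), used with $\delta/2$. Both endpoints lie in these unions with $\widehat{\mathbb Q}$-probability at least $1/2$. ∎

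Apply the lemma to $z=\sigma$, for which $\iota(z|J')=0$. If $a\le c_0/2$ along a subsequence, then $\tau$ falls with probability bounded below in an exponentially small set determined by $(J',\sigma)$. This is impossible, since $\tau$ has law $\mu'_\lambda$ given $(J',\sigma)$. Thus
$$a>c_0/2\quad\text{for large }N. \tag{8}$$

**Proposition 10.** *For every chain point $z$, $\mathbb Q(\iota(z|J')\ge a-\delta)\to0$.*

*Proof.* For outer points this follows from (6) and (8). Let $z=z_{s,1}$ be inner. Suppose that $\mathcal E=\{\iota(z|J')\ge a-\delta\}$ has probability bounded below along a subsequence. Put
$$I_0=\iota(X_s|J,\sigma,\tau),\qquad I_1=\iota(z|J,\sigma,\tau).$$

*Step 1: an upper bound.* By (5), $\iota(X_s|J)\lesssim a$. By Bayes' rule under $\mathbb Q_0$, the difference $I_0-\iota(X_s|J)$ is the normalized log-density of $(\sigma,\tau)$ given $(J,X_s)$, relative to $\mu\otimes\mu$. If we also condition on $(\sigma_0,\tau_0)$, this density becomes $k_{t_0}(\sigma_0,\sigma)k_{t_0}(\tau_0,\tau)$. Moreover $z$ is obtained from $X_s$ by a kernel that preserves $\mu$. With (4) we get
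$$I_1\lesssim I_0\lesssim a+2\Sigma+2\delta . \tag{9}$$

*Step 2: a lower bound.* Similarly, $\iota(z|J',\sigma,\tau)-\iota(z|J')$ is the normalized log-density of $(\sigma,\tau)$ given $(J',z)$, relative to $\mu'_\beta\otimes\mu'_\lambda$. Consider the part of $\mathcal E$ where it is below $\Sigma_\beta+\Sigma_\lambda-3\delta$. Its intersection with any event $\{\sigma\in\Omega_\beta,\tau\in\Omega_\lambda\}$ as in Lemma 9 has probability at most $e^{-\delta N}$. By that lemma, this part has vanishing probability. So on $\mathcal E$, using (2),
$$\iota(z|J',\sigma,\tau)\gtrsim a+2\Sigma+\beta\epsilon q^p-C\epsilon^2 . \tag{10}$$

*Step 3: comparison of the landscapes.* Given $(J,\sigma,\tau)$, the point $z$ is independent of $J'$. Conditioning on $J$ as well, and changing the reference measure from $\mu'$ to $\mu$, gives
$$\iota(z|J',\sigma,\tau)\lesssim I_1+\beta[h(z)-h'(z)].$$
Now $J-J'=\epsilon\tau^{\otimes p}+(1-\sqrt{1-\eta})W-\sqrt\eta\,W''$, and $W''$ is independent of $z$ under the planted law. Therefore
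$$\iota(z|J',\sigma,\tau)\lesssim I_1+\beta\epsilon(z\cdot\tau)^p+C\eta . \tag{11}$$

Combining (9)–(11), on $\mathcal E$ and with high probability,
$$I_0\le a+2\Sigma+C\epsilon,\qquad I_1\ge a+2\Sigma-C\epsilon,\qquad|z\cdot\tau|\ge q-C\sqrt\epsilon . \tag{12}$$
Under $\mathbb Q_0$, given $(J,\tau_0,z)$, the point $\tau$ has law $P_{t_0}(\tau_0,\cdot)$. By Lemma 3(b) and (4), we may replace $z\cdot\tau$ in (12) by $z\cdot M(\tau)$, where $|M(\tau)|\le\sqrt q+\delta$.

*Step 4: the contradiction.* Fix a sequence $(J,\sigma,\tau)$, with $J$ regular, for which these inequalities have conditional probability bounded below. Let $f\mu$ be the conditional law of $X_s$, so that $I_1=N^{-1}\ln P_1f(z)$. The three functions
$$N^{-1}\ln P_1f(z),\qquad h(z),\qquad z\cdot M(\tau)$$
are $C$-Lipschitz in $z$. They therefore concentrate under $P_1(x,\cdot)$. Hence there is a set of starting points $x$, of $f\mu$-mass bounded below, on which $N^{-1}\ln f\le a+2\Sigma+C\epsilon$ and the three means under $P_1(x,\cdot)$ behave as follows:

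- the first is at least $a+2\Sigma-C\epsilon$;
- the second lies in one interval of length $\epsilon$;
- the third has a fixed sign and modulus at least $q-C\sqrt\epsilon$.

Let $\pi_0$ be $f\mu$ conditioned on this set, and let $\pi=\pi_0P_1$. Then $\mathcal D(\pi_0)\le a+2\Sigma+C\epsilon$, and
$$\mathcal D(\pi)\ge N^{-1}\int\ln P_1f\,d\pi\ge a+2\Sigma-C\epsilon .$$
Lemma 3(c) gives $\mathcal I(\pi)\le C\epsilon$. Also $\mathrm{Var}_\pi h\le C\epsilon$ and $|\bar\pi|\ge\sqrt q-C\sqrt\epsilon$. None of these constants depends on $t$ or $t_0$. For small $\epsilon$ this contradicts Corollary 8(a). ∎

### E. The ergodic time

*Proof of Theorem 1.* Under $\mathbb Q$ the tensor $J'$ has law $\gamma$, so it suffices to treat $J'$. Put $c=\delta/2$ and $t_*=e^{N(a-c)}$. The lower bound on $a$ is (8).

The quantity $\iint k'_s\ln k'_s\,d\mu'd\mu'$ is nonnegative and decreasing in $s$, and is at most $CN$ at $s=1$. So its derivative has modulus at most $CN/t_*$ at some time $t_1=t_1(J')\in[1,t_*]$. Define a map $F:S\to L^2(\mu')$ and its local oscillation by
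$$F(x)=\sqrt{k'_{t_1}(x,\cdot)},\qquad\mathcal V(x)=\int\|F(x)-F(y)\|^2\,P'_1(x,dy).$$
The Dirichlet energy of $F$ is one quarter of that modulus. By the spectral theorem, $\int\mathcal V\,d\mu'$ is at most twice the Dirichlet energy. Thus $\int\mathcal V\,d\mu'\le CN/t_*$. Proposition 10 gives, for each chain point,
$$\mathbb Q\big(\mathcal V(z)>e^{-cN/2}\big)\le o(1)+e^{N(a-2c)}\,e^{cN/2}\,CN/t_*\to0 .$$

By Lemma 3(a), $k'_1(x,\cdot)\le e^{CN|x-x'|}k'_1(x',\cdot)$. Hence
$$\|F(x)-F(x')\|^2\le2\mathcal V(x)+2e^{CN|x-x'|}\mathcal V(x').$$
By Lemma 3(d), boundedly many chain points join $\sigma$ to $\tau$ in steps shorter than $c/4C$, with high probability. It follows that $\|F(\sigma)-F(\tau)\|\to0$ in probability.

Given $J'$, the points $\sigma\sim\mu'$ and $\tau\sim\mu'_\lambda$ are independent. For a second independent sample $\tilde\sigma\sim\mu'$, the triangle inequality gives $\|F(\sigma)-F(\tilde\sigma)\|\to0$. This Hellinger distance bounds the total variation between $P'_{t_1}(\sigma,\cdot)$ and $P'_{t_1}(\tilde\sigma,\cdot)$. Averaging over $\tilde\sigma$,
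$$\int\|P'_{t_1}(\sigma,\cdot)-\mu'\|_{\rm TV}\,\mu'(d\sigma)\to0$$
in probability. Since $t_1\le t_*$, the theorem follows. ∎

### F. The energy

*Proof of Theorem 2.* The law $\pi_s$ of $X_s$ has density proportional to $k_s(\sigma,\cdot)k_{t-s}(\cdot,\tau)$. Itô's formula for the bridge gives
$$\frac d{ds}E\ln k_{t-s}(X_s,\tau)=\frac1NE|\nabla_S\ln k_{t-s}(X_s,\tau)|^2 ,$$
and there is a symmetric identity at the other end. By Lemma 3(a), $\int_1^{t-1}\mathcal I(\pi_s)\,ds\le C$ for all $t\ge2$ and all $\sigma,\tau$.

It remains to show that $\int h\,d\pi<e_{\rm th}-\delta$ forces $\mathcal I(\pi)$ to exceed a positive constant. Otherwise $\mathcal I(\pi)\to0$ along some regular sequence. Along a subsequence, the law of $h$ converges to a law whose support contains a point $e\le e_{\rm th}-\delta$. Reweight $\pi$ by $e^{-\ell_N(h-e)^2}$, with $\ell_N\to\infty$ slowly. Then $h\to e$, and still $\mathcal I\to0$. This contradicts Proposition 7. ∎

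## III. Concluding Perspectives

Throughout $T_s<T<T_d$, the inverse transition rate between typical equilibrium states overestimates the ergodic time by an exponential factor, however long the fixed duration of the transition. The proof uses the growth (2) of the configurational entropy with temperature, which has no counterpart in a system with two states.

The constant $c$ comes from a compactness argument and is not explicit. We have computed neither $\mathcal A$ nor the exponent of $t_{\rm erg}$. We have also not decided whether $t_{\rm erg}$ is the inverse of the jump probability optimized over the energy of the target, a possibility raised in [4]. Our argument uses the relaxation of both endpoints at the temperature of the bath, and does not cover other targets.

Theorem 2 gives a test for solutions of the dynamical boundary value problem. At long durations, any excess of energy over the threshold must be confined to a bounded set of times. It would be interesting to know whether the replica-symmetric solution eventually behaves in this way, or whether the symmetry between trajectories has to be broken.

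## Appendix A: Regularity and Planting

*Proof of Lemma 3.* After rescaling to radius $\sqrt N$, the generator has Bakry–Émery curvature at least $-C\|J\|$, and the sphere has diameter $\pi\sqrt N$. Wang's Harnack inequalities [15] give, for $f>0$ and all $x,y$,
$$(P_{1/2}f(x))^2\le e^{\Lambda}P_{1/2}f^2(y),\qquad P_{1/2}\ln f(x)\le\ln P_{1/2}f(y)+\Lambda ,$$
with $\Lambda=CN(1+\|J\|)$. Integrating the first over $y$ gives $k_1\le e^\Lambda$. The second, with $f=k_{1/2}(x,\cdot)$, gives $k_1\ge e^{-\Lambda}$. By the semigroup property, $|\ln k_t|\le\Lambda$ for all $t\ge1$ and all $J$. The same argument applies at time $1/2$.

The curvature bound also implies the estimate $|\nabla P_tf|\le e^{Ct}P_t|\nabla f|$, the local logarithmic Sobolev inequality, and its reverse form [16, Theorem 5.5.2]. The reverse form gives
$$|\nabla_S\ln P_{1/2}f|^2\le CN\ln\big(\|f\|_\infty/P_{1/2}f\big),$$
and hence the Lipschitz bound in (a). For the dependence on $J$, the Feynman–Kac formula expresses $k_t$ through a Brownian bridge in the potential $N\beta^2|\nabla_Sh|^2/4+\beta\Delta_Sh/2$. This potential is $CN$-Lipschitz in $J$, and so are the logarithms of the prefactors.

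The gradient estimate and Duhamel's formula give the first part of (b). The local logarithmic Sobolev inequality gives the second. The gradient estimate also gives $\mathcal I(\pi P_1)\le C\,\mathcal I(\pi P_s)$ for $s\le1$, and integrating over $s$ gives (c).

For (d), write the dynamics in $\mathbb R^N$ as
$$dX=[\beta\nabla h(X)-(1+p\beta h(X))X]\,dt+\sqrt{2/N}\,dB+\big[N^{-1}X\,dt-\sqrt{2/N}\,X\,(X\cdot dB)\big].$$
The scalar Brownian motion $\int X\cdot dB$ is independent of $X$. So the last bracket contributes $O(N^{-1/2})$ after any reweighting of $X$. For a small enough time step, an oscillation of $B/\sqrt N$ of a given size has probability below $e^{-C'N}$ for any prescribed $C'$. Such oscillations remain unlikely after the reweighting. Gronwall's inequality gives all the claims. ∎

*Proof of Lemma 4.* The planting argument follows [9]. We use two consequences of the Crisanti–Sommers formula [17], stated in [9, Eq. (3.1) and Lemma 3.1]. First, $N^{-1}\mathbb E\ln Z_\lambda\to0$ for $\lambda<\beta_s$. Second, for every $v\in[0,1)$, the limiting free energy of a spherical mixture $\tilde\xi$ is at most
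$$\tfrac{\lambda^2}2[\tilde\xi(1)-\tilde\xi(v)]+\tfrac12\Big[\frac v{1-v}+\ln(1-v)\Big].$$

Under the planted law, fix the projection of $x$ on the span of the planted points, and let $r$ be its norm. On this slice $W$ is a mixture with $\tilde\xi(v)=(r^2+(1-r^2)v)^p-r^{2p}$, up to a negligible constant. Take $v=r/(1+r)$ and add the volume term $\frac12\ln(1-r^2)$. The slice contributes to $Z_\lambda$ an exponent at most
$$\tfrac12[r+\ln(1-r)]-\tfrac{\lambda^2}2r^p+\lambda\sum_i\lambda_i(x\cdot\sigma_i)^p . \tag{A1}$$
By Gaussian concentration and a finite net, this bound holds overwhelmingly, to any accuracy, on all slices together.

The planted points are overwhelmingly almost orthogonal. Thus (A1) is at most $-V_{\max\lambda_i}(r)$, up to an arbitrarily small error. This is negative for $r>0$. The slices near $r=0$ contribute exponent zero. So $|\ln Z_\lambda|\le\delta N$ overwhelmingly under the planted law, as it is under $\gamma$.

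The density of the planted law relative to the true law is
$$Z_{\lambda_1}Z_{\lambda_2}\exp[-N\lambda_1\lambda_2(\sigma_1\cdot\sigma_2)^p].$$
This proves equivalence for one point. Then (A1), with one point and $\lambda=\lambda_2$, shows that $\sigma_1\cdot\sigma_2$ is overwhelmingly small under the true law too. Equivalence for two points follows. The last claim of the lemma is concentration of measure for $(W,\sigma_1,\sigma_2)$. ∎

## Appendix B: Protocols

### 1. The explored part of the landscape

We use Gaussian conditioning in the manner of Bolthausen [18]. Let $J\sim\gamma$ be independent of the input and the seeds. Orthonormalize the evaluation points and outputs in order of appearance, adding a new direction whenever a point lies in the span of the earlier ones. Starting from any chosen stage, this gives subspaces
$$U_0\subset U_1\subset\dots\subset U_n,\qquad U_k=U_{k-1}\oplus\mathbb Re_k ,$$
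with projections $\Pi_k$.

At step $k$ reveal $\nabla h$ on all of $U_k$. Equivalently, reveal the monomials of $h$ with at most one factor outside $U_k$. Since $e_k$ is determined by the past, the new coefficients are independent Gaussians. They are of two kinds.

- Monomials inside $U_k$ that contain $e_k$ at least twice. Collect these, for $1\le k\le n$, in a tensor $\Theta$.
- Monomials that contain $e_k$ and exactly one factor outside $U_k$. Encode these in a linear map $G$, defined by $Gf=\sqrt p\,\Pi_k^\perp J(f,\cdot)$ for $f\in\mathrm{Sym}^{p-1}U_k\ominus\mathrm{Sym}^{p-1}U_{k-1}$.

Write $x=u+w$ with $u=\Pi_0x$, and put
$$g(u)=\Pi_0^\perp\nabla h(u),\qquad\Phi(x)=\sqrt p\,\big[(\Pi_nx)^{\otimes(p-1)}-u^{\otimes(p-1)}\big].$$
Sorting the monomials gives
$$h(x)=h(u)+w\cdot[g(u)+G\Phi(x)]+\langle\Theta,x^{\otimes p}\rangle+O(|\Pi_n^\perp x|^2). \tag{B1}$$

Let $Y$ be the span of the vectors $g(u)$, $u\in U_0$. It has bounded dimension and is known at stage $0$. Call the exploration *$\varepsilon$-typical* if
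$$\|G^{\sf T}G-1\|\le\varepsilon,\qquad\|\Pi_YG\|\le\varepsilon,\qquad|\Theta|\le\varepsilon .$$
Complete each column of $G$ revealed at step $k$ with an independent Gaussian component in $U_k$. This gives a matrix with $N$ rows, boundedly many columns, and independent entries of variance $1/N$. The added components and $\Theta$ are Gaussian vectors of bounded dimension. Therefore, given stage $0$ and for large $N$,
$$\Pr(\text{not }\varepsilon\text{-typical})\le e^{-c_*\varepsilon^2N}, \tag{B2}$$
where $c_*>0$ is an absolute constant.

### 2. The center of an equilibrium state

*Proof of Proposition 5.* Work under the planted law with one point, and write $q$ for $q_\lambda$.

(a) Since $1-r^p\le p(1-r)$ on $[-1,1]$, the Sudakov–Fernique inequality compares $W$ with a linear field of variance $p/N$. This gives $\|W\|\le K$ overwhelmingly. Applied to slices, it gives, overwhelmingly and to any accuracy,
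$$h(x)\le\psi(x\cdot\sigma)\quad\text{on }S,\qquad\psi(r)=\lambda r^p+\sqrt{p(1-r^2)} .$$
By (1), $\psi$ has a local maximum at $\sqrt q$, with value $E_\lambda$. The Hessian of $h$ is bounded. So a point with overlap close to $\sqrt q$ and with $h$ close to $E_\lambda$ has a small spherical gradient. Since $x\cdot\nabla h=ph$, it suffices to construct such a point.

Set $u_0=0$, $u_1=\sqrt q\,\sigma$ and $U_k=\mathrm{span}(u_1,\dots,u_k)$. Iterate
$$g_k=\Pi_k^\perp\nabla h(u_k),\qquad u_{k+1}=u_k+\sqrt{(1-q)/p}\;g_k .$$
Because $\nabla h(u_{k-1})\in U_k$, the vector $g_k$ involves only coefficients revealed at step $k$. Let $r_k$ be the limit of $|u_k|^2$. Up to overwhelmingly small errors,
$$|g_k|^2=\xi'(r_k)-\xi'(r_{k-1}),\qquad h(u_{k+1})-h(u_k)=\sqrt{(1-q)/p}\;|g_k|^2 .$$
Hence $r_{k+1}=q+(1-q)r_k^{p-1}$. This sequence increases to $1$, because $(p-1)(1-q)<1$. So $h(u_k)$ tends to $\lambda q^{p/2}+\sqrt{p(1-q)}=E_\lambda$. Return $u_k/|u_k|$ for a large fixed $k$. The norms $|g_j|$, $j\le k$, are bounded below, so the construction is Lipschitz in the input near $\sigma$.

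(b) Choose $r_-<r_+$ strictly between the two roots of (1), and put $\theta=\sqrt q-\sqrt{r_+}$. The minimum of $V_\lambda$ on $[r_-,1)$ is $\Sigma_\lambda$. By (A1), $\sigma$ overwhelmingly belongs to
$$\mathcal G_\lambda=\{x:\ \mu_\lambda(y:y\cdot x\ge r_-)\le e^{-N(\Sigma_\lambda-\delta/2)}\}.$$
Let $\Omega=\mathcal G_\lambda\cap\{x\cdot v\ge\sqrt{r_+}\}$. Two independent samples from $\mu_\lambda(\cdot|\Omega)$ have mean overlap at least $r_+$. So their overlap is at least $r_-$ with probability at least $r_+-r_-$. Hence
$$(r_+-r_-)\,\mu_\lambda(\Omega)\le e^{-N(\Sigma_\lambda-\delta/2)} .$$
The choices can be made uniformly on compact sets of $\lambda$. ∎

### 3. Rigidity of deep critical points

**Lemma 11.** *Let $\nu>2b$, where $b=\sqrt{\xi''(1)}$, and let $\|J\|\le K$. Suppose that the exploration is $\varepsilon$-typical, with $\varepsilon$ small in terms of $p$ and $\nu$. If unit vectors $m,m'\in U_n$ both satisfy $|\nabla h(x)-\nu x|\le\varepsilon$, then*
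$$|m-m'|\le C_\nu\big(|\Pi_0(m-m')|+\varepsilon\big).$$
*The constant is locally uniform in $\nu$ and does not depend on $n$ or $\dim U_0$.*

*Proof.* Write $m=u+w$ and $y=g(u)+G\Phi(m)$. Let $d\Phi$ be the derivative of $\Phi$ at $m$ along $U_n\ominus U_0$, and let $A=G\,d\Phi$. Direct differentiation gives
$$d\Phi^{\sf T}\Phi=b^2w,\qquad d\Phi^{\sf T}d\Phi=b^2+\xi'''(1)\,ww^{\sf T}. \tag{B3}$$
By (B1), (B3) and typicality,
$$\nu w=y+A^{\sf T}w+O(\varepsilon),\qquad A^{\sf T}y=b^2w+O(\varepsilon).$$
Let $\zeta>b$ be the larger root of $\zeta^2-\nu\zeta+b^2=0$. Then $v=y-\zeta w$ satisfies
$$A^{\sf T}v=\zeta v+O(\varepsilon). \tag{B4}$$

We claim that $v=O(\varepsilon)$. The reason is that $A$ is strictly triangular: $Ae_k\perp U_k$.

Choose $\eta_0>0$ with $b^2+\xi'''(1)\eta_0<\zeta^2$. Split $\{1,\dots,n\}$ into at most $2/\eta_0+1$ intervals, each of which is a singleton or carries squared norm at most $\eta_0$ of $w$. For such an interval $I=(i,j]$, let $\Pi_I=\Pi_j-\Pi_i$. Projecting (B4) gives
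$$\zeta|\Pi_Iv|\le\|A\Pi_I\|\;|\Pi_{i+1}^\perp v|+O(\varepsilon).$$
If $I$ is a singleton, the right side involves only $\Pi_j^\perp v$. Otherwise (B3) shows that $\|A\Pi_I\|$ is below $\zeta$ by a fixed margin. In both cases
$$|\Pi_Iv|\le C_\nu(|\Pi_j^\perp v|+\varepsilon).$$
We have $\Pi_0v=0$, and $\Pi_n^\perp v=O(\varepsilon)$ by (B4). Backward induction over the intervals proves the claim.

Thus $\zeta w=g(u)+G\Phi(m)+O(\varepsilon)$, and the same holds for $m'$. On unit vectors,
$$|\Phi(m)-\Phi(m')|^2\le2p\,[1-(m\cdot m')^{p-1}]\le b^2|m-m'|^2 .$$
Subtracting the two equations gives
$$[\zeta-(1+\varepsilon)b]\,|m-m'|\le C_\nu(|\Pi_0(m-m')|+\varepsilon).\qquad∎$$

### 4. Biased protocols

*Proof of Proposition 6.* The idea is that repeated runs exhaust the information that $z$ carries about $J$.

We first use a variance decrement, as in pinning arguments [19]. Fix $\varsigma\in(0,1/2)$. Given $(J,z)$, reveal the coordinate of $m$ along the top eigenvector of its conditional covariance, rounded to precision $\varsigma$. Repeat with the new conditional covariance. Each step lowers the expected trace of the covariance by at least the expected top eigenvalue minus $\varsigma^2$. After boundedly many steps we obtain a label $\ell$, with boundedly many values, such that
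$$E\,\|\mathrm{Cov}(m|J,z,\ell)\|\le\varsigma . \tag{B5}$$
Adding $\ell$ to the input changes the relative entropies in conditions 2 and 3 by $O(1)$.

Choose an integer $n_0$ such that the relative entropy in condition 2 is at most $n_0c_0N$. Given $(J,z,\ell)$, draw $n_0$ pairs of independent seeds from their conditional law. Run the protocol on all of them in turn, building a single exploration.

Compare this with the reference law in which $J\sim\gamma$, the input and label are uniform, the seeds have law $\mathsf g$, and all are independent. The total relative entropy is at most $3n_0c_0N+O(1)$. Apply the chain rule to the seeds and the revealed coefficients, one pair of runs at a time. Some pair has conditional relative entropy at most $4c_0N$, given the earlier pairs.

Take the start of this pair as stage $0$, and let $m,m'$ be its outputs. Put $\varepsilon=c_0^{1/3}$. For any laws $Q,P$ and event $\mathcal B$,
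$$Q(\mathcal B)\ln\frac1{P(\mathcal B)}\le\mathrm{KL}(Q|P)+\ln2 .$$
By (B2), the exploration made by this pair is $\varepsilon$-typical except with probability $4\varepsilon/c_*+o(1)$.

Given $(J,z,\ell)$, the outputs $m,m'$ are independent, identically distributed, and independent of $U_0$. By (B5),
$$E|\Pi_0(m-m')|^2\le2\varsigma\dim U_0 .$$
The bound on $\dim U_0$ does not depend on $\varsigma$, so we may choose $\varsigma$ to make this at most $\varepsilon^2$. Lemma 11 and Jensen's inequality now give
$$E\,\big|m-E[m|J,z,\ell]\big|\le E|m-m'|\le C_\nu'\,c_0^{1/3} .$$
Take the conditional means $E[m|J,z,\ell]$ as the list. For $c_0$ small in terms of $p$, $\nu$ and $\theta$, Markov's inequality concludes the proof. ∎

## Appendix C: Locally Stationary Measures

### 1. Uniform freeness

Condition (3) follows from the net argument used for one Hessian in [20]. At fixed points $x_1,\dots,x_n$, the Hessians are correlated GOE matrices with covariances $\xi''(x_i\cdot x_j)$, up to bounded rank. The pairing formula for their normalized traces is Voiculescu's theorem [21, Section 5.4].

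On $\{\|J\|\le K\}$, the normalized trace is $O(N^{-1/2})$-Lipschitz in $J$ and Lipschitz in the points. After a Lipschitz extension, Gaussian concentration therefore holds at speed $N^2$. A union bound over a net of $e^{O(N)}$ tuples proves that (3), at any fixed accuracy, is overwhelming.

### 2. The variance

We first allow an external field. Let $y\in\mathbb R^N$ be bounded, and let $\mu^y\propto e^{Ny\cdot x}\mu$.

**Lemma 12.** *Along a regular sequence, let $\pi$ have a smooth positive density. Suppose that its normalized Fisher information relative to $\mu^y$ tends to zero, and that $1+p\beta h(x)+y\cdot x\to\rho$ in $\pi$-probability. Then $\varrho(\chi)=\rho$ for some $\chi\in(0,1]$ with $\chi\le1-\limsup|\bar\pi|^2$.*

The idea that small entropy production forces the fluctuation–dissipation relation is due to Cugliandolo, Dean and Kurchan [22].

*Proof.* Let $X$ be the stationary diffusion with generator $N^{-1}[\Delta_S+\nabla_S\ln(d\pi/dx)\cdot\nabla_S]$. It is reversible for $\pi$. Its drift in $\mathbb R^N$ equals $\beta\nabla h+y-\rho x$, up to an error that vanishes in $L^2(\pi)$.

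Let $\tilde X$ have this drift, cut off smoothly outside the ball of radius two, with the same starting point and with additive noise $\sqrt{2/N}\,dB$. By Gronwall's inequality, $\tilde X-X\to0$ on bounded time intervals. For $t\ge s$ put
$$\mathsf C(t,s)=X_t\cdot X_s,\qquad\mathsf R(t,s)=\frac1N\mathrm{tr}\,\mathrm{Texp}\int_s^t[\beta\nabla^2h(X_r)-\rho]\,dr ,$$
where $\mathrm{Texp}$ is the time-ordered exponential.

Let $\mathcal U(t,r)$ be the Jacobian of the flow of $\tilde X$. Its normalized trace is $\mathsf R(t,r)+o(1)$. The difference
$$\tilde X_t\cdot(B_t-B_s)-\sqrt{2/N}\int_s^t\mathrm{tr}\,\mathcal U(t,r)\,dr$$
is the Skorokhod integral of $\tilde X_t\mathbf 1_{[s,t]}$. Its second moment is at most the expected squared norm of the integrand plus that of its Malliavin derivative [23, Section 1.3]. Both are bounded. Hence
$$\sqrt{2/N}\;X_t\cdot(B_t-B_s)=2\int_s^t\mathsf R(t,r)\,dr+o(1). \tag{C1}$$

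By reversibility, $X_t-X_s$ is half the difference of the forward and backward martingale increments [24]. The forward increment is $\sqrt{2/N}(B_t-B_s)+o(1)$. The scalar product of the backward increment with $X_t$ is centered and has variance $O(1/N)$. Together with (C1), and with the same identity for the reversed path, this gives
$$1-\mathsf C(t,s)=\int_s^t\mathsf R(t,r)\,dr+o(1)=\int_s^t\mathsf R(r,s)\,dr+o(1).$$

The pair $(\mathsf C,\mathsf R)$ is tight. Every limit satisfies $\partial_s\mathsf C=\mathsf R=-\partial_t\mathsf C$. So it depends only on $t-s$, and $\mathsf R=-\dot{\mathsf C}$. Expand the ordered exponential, apply (3), and sort the pairings by the partner of the last time. This gives
$$\dot{\mathsf R}(t)=-\rho\,\mathsf R(t)+\beta^2\int_0^t\xi''(\mathsf C(r))\,\mathsf R(r)\,\mathsf R(t-r)\,dr,\qquad\mathsf C(0)=\mathsf R(0)=1. \tag{C2}$$
This Volterra system has a unique solution, so the limit is deterministic.

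Reversibility gives $E\,X_0\cdot X_t\ge|\bar\pi|^2$. Thus $\mathsf C\ge\limsup|\bar\pi|^2\ge0$. All terms in the expansion of $\mathsf R$ are then nonnegative. So $\mathsf C$ decreases to a limit $1-\chi$, where $\chi=\int_0^\infty\mathsf R$. Integrating (C2) over $[0,\infty)$ gives
$$-1=-\rho\chi+\beta^2\chi\,[\xi'(1)-\xi'(1-\chi)] ,$$
which is $\varrho(\chi)=\rho$. ∎

### 3. The entropy

*Proof of Proposition 7.* Lemma 12 with $y=0$ gives the first two claims, since $\chi(e)$ is the smallest root of $\varrho=1+p\beta e$.

For the third we use stochastic localization [25]. Draw $x\sim\pi$ and observe $y_s=sx+N^{-1/2}B_s$. The posterior is $\pi^{y_s}\propto e^{Ny_s\cdot x}\pi$. Its expected normalized Fisher information relative to $\mu^{y_s}$ equals $\mathcal I(\pi)$. Also $y_s\cdot x\to s$. Let $\mathrm{Var}$ denote the trace of the covariance. Lemma 12 gives
$$\liminf E\,\mathrm{Var}(\pi^{y_s})\ge\chi\big(e+s/(p\beta)\big).$$
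The relation between mutual information and mean-square error [26] reads
$$\mathrm{KL}(\pi|dx)=E\,\mathrm{KL}(\pi^{y_s}|dx)-\frac N2\int_0^sE\,\mathrm{Var}(\pi^{y_r})\,dr .$$

On the unit sphere of dimension $n=N-1$, every probability density $f$ satisfies [16, Theorem 6.8.1]
$$\int f\ln f\le\frac n2\ln\Big(1+\frac1{n(n-1)}\int|\nabla_S\ln f|^2f\Big).$$
For $f=d\pi^{y_s}/dx$, the gradient of $\ln f$ at the sample is $\nabla_S\ln(d\pi/dx)$ plus the tangential part of $\sqrt N B_s$. So the expected Fisher information is at most $N^2(C+s)$. By Jensen's inequality and Fatou's lemma,
$$\limsup\frac1N\mathrm{KL}(\pi|dx)\le\frac12\ln(C+s)-\frac12\int_0^s\chi\big(e+r/(p\beta)\big)\,dr .$$

Change variables by $dr=\varrho'(\chi)\,d\chi$ and let $s\to\infty$, where $\chi\sim1/s$. The right side tends to
$$-\tfrac12\ln\chi+\tfrac{\beta^2}2\big[1-\xi(1-\chi)-\chi\,\xi'(1-\chi)\big],\qquad\chi=\chi(e).$$
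Finally, $\mathcal D(\pi)=N^{-1}\mathrm{KL}(\pi|dx)-\beta e+\beta^2/2+o(1)$. ∎

## References

[1] S. Franz and G. Parisi, J. Phys. I (France) **5**, 1401 (1995).

[2] A. V. Lopatin and L. B. Ioffe, Phys. Rev. B **60**, 6412 (1999).

[3] V. Ros, G. Biroli and C. Cammarota, SciPost Phys. **10**, 002 (2021).

[4] T. Rizzo, Phys. Rev. B **104**, 094203 (2021), arXiv:2012.09556.

[5] P. Charbonneau, G. Folena, E. M. Malatesta, T. Rizzo and F. Zamponi, Phys. Rev. E **113**, 034107 (2026), arXiv:2505.00107.

[6] T. Louis-Sarrola, V. Ros and P. Urbani, arXiv:2611.36284.

[7] R. Gheissari and A. Jagannath, Ann. Inst. H. Poincaré Probab. Stat. **55**, 756 (2019).

[8] G. Ben Arous and A. Jagannath, Commun. Pure Appl. Math. **77**, 139 (2024).

[9] A. El Alaoui, A. Montanari and M. Sellke, *Shattering in pure spherical spin glasses*, arXiv:2307.04659.

[10] A. Sinclair, Combin. Probab. Comput. **1**, 351 (1992).

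[11] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. **71**, 173 (1993).

[12] B. Huang and M. Sellke, arXiv:2501.06427, Theorem 1.3.

[13] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, arXiv:2405.20849.

[14] G. Biroli, J. Phys. A **32**, 8365 (1999).

[15] F.-Y. Wang, Probab. Theory Relat. Fields **109**, 417 (1997); J. Math. Pures Appl. **94**, 304 (2010).

[16] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[17] M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006); W.-K. Chen, Electron. J. Probab. **18**, no. 94 (2013).

[18] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[19] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[20] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).

[21] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

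[22] L. F. Cugliandolo, D. S. Dean and J. Kurchan, Phys. Rev. Lett. **79**, 2168 (1997).

[23] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006).

[24] T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).

[25] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).

[26] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
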